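# Stochastic linear optimization under a probability multimeasure: exact recovery of the solution set and optimal nonadaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set-valued deterministic equivalent of a stochastic linear program with $m$ variables and a compact feasible set, when uncertainty is described by a probability multimeasure in $\mathbb R^d$. La Torre and Mendivil stated that cluster points of sampled solutions are almost surely solutions. We show that this can fail, and we prove a stronger conclusion for a regularized sampled problem. If the coefficients have a moment of order greater than one, its solution set is almost surely *equal* to the true one from some sample size on. Suppose now that the coefficients and the budget are bounded by one and that the problem has a known margin $\eta$ (every problem has a positive margin). Then $O(\eta^{-2}d\log(2dm/\beta))$ independent draws from an explicit law recover the solution set with probability at least $1-\beta$. For $d,m\ge2$ and small parameters, this order is optimal in the worst case among nonadaptive procedures, while the original sampling law can require order $d^2/\eta^2$ draws. The main tool is a Glivenko–Cantelli inequality which extends Talagrand's $d\log d$ sampling bound from sums of segments to all probability multimeasures.

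**Keywords:** stochastic linear optimization; set-valued optimization; probability multimeasure; sample complexity; generic chaining

## 1. Stochastic linear optimization and sampling

Optimization models with random coefficients are usually solved from a finite sample of scenarios. The decision maker then needs to know whether the computed decisions are optimal for the true model, and how many scenarios this takes.

Portfolio selection (Markowitz, 1952) is the standard example. Given random returns $\alpha_1,\dots,\alpha_m$, one wishes to maximize $\sum_j\alpha_j(\omega)x_j$ over a nonempty compact set

$$P=\{x\in\mathbb R^m: Ax=b,\ x\ge0\}.$$

We choose units so that $\sum_jx_j\le1$ on $P$. To model incomplete information, La Torre and Mendivil (2018) let the probability of an event be a convex subset of $\mathbb R^d$. The expected returns $E_j$ are then convex sets, and the deterministic equivalent problem is

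$$\max_{x\in P}\ F(x):=\sum_{j=1}^mE_jx_j.\tag{DLP}$$

A point $x\in P$ is a *solution* if no $y\in P$ has $F(x)\subsetneq F(y)$. We write $S$ for the set of solutions. Replacing each $E_j$ by a sample mean $E_j^n$ gives the problem ($n$-DLP).

Theorem 3.6 of that paper states that, almost surely, every cluster point of solutions of ($n$-DLP) belongs to $S$. It gives no sample size and does not say that all of $S$ is found. It also needs a correction: in Example 4.1 the set $S$ is a single point, yet every feasible point is a cluster point.

Stability of related set-valued portfolio models is studied by La Torre *et al* (2021). For finitely many objectives, random approximations are treated by Vogel (1999) and De Bernardi *et al* (2023). Bonnel and Collonge (2014) prove convergence of weak Pareto sets under strict convexity, and Li *et al* (2026) prove Pareto stationarity of limit points. For one piecewise linear objective and finitely many scenarios, sampled solutions are eventually exact (Shapiro and Homem-de-Mello, 2000). These results do not recover $S$, since (DLP) has a continuum of linear objectives and ties are allowed.

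The dependence on $d$ is a question about approximating Minkowski sums. For sums of segments, $O(\epsilon^{-2}d\log d)$ independent draws give relative error $\epsilon$ (Talagrand, 1990; Cohen and Peng, 2015). Reis and Rothvoss (2026) obtain size linear in $d$ for segments, but not by independent sampling. For arbitrary symmetric summands, the best bound we know is $O(\epsilon^{-2}d\log(d/\epsilon)(\log d)^{2.5})$, due to Jambulapati *et al* (2023). Bao *et al* (2026) lose only one logarithm in the related problem for submodular functions.

Here we prove the bound $O(\epsilon^{-2}d\log(2d))$ for every probability multimeasure, uniformly over the level sets of a random variable (Theorem 2.7). We use it to recover $S$ exactly (Theorem 3.3). We then show that the resulting sample size is optimal in the worst case for nonadaptive procedures (Theorem 3.4). Throughout, the multimeasure is known and the returns are observed only at the sampled scenarios.

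Section 2 develops the sampling theory, and Section 3 applies it to (DLP). Section 4 contains two examples and Section 5 concludes. The letters $C,c$ denote positive absolute constants.

## 2. Probability multimeasures and their samples

### 2.1. Preliminaries on compact convex sets

Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb R^d$, with Minkowski addition, and let $\mathrm{spt}(p,H)=\max_{x\in H}p\cdot x$. A *body* is a member of $\mathcal K$ with nonempty interior, and a *unit ball* is a body symmetric about $0$.

Fix a unit ball $\mathbb B$. The norm $\|p\|_*=\mathrm{spt}(p,\mathbb B)$ has unit ball $\mathbb B^*$ and unit sphere $\mathbb S^*$. The Hausdorff distance induced by $\mathbb B$ is

$$d_H(H,H')=\max_{p\in\mathbb S^*}|\mathrm{spt}(p,H)-\mathrm{spt}(p,H')|.$$

Let $\xi$ be uniformly distributed on $\mathbb B^*$, and let $\pi$ be the law of $\xi/\|\xi\|_*$. This measure has full support in $\mathbb S^*$.

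We use two classical facts. By the Brunn–Minkowski inequality, $\log\mathrm{vol}$ is concave under Minkowski convex combinations of bodies. By Borell's lemma, $(\mathbb E\,h(\xi)^q)^{1/q}\le Cq\,\mathbb E\,h(\xi)$ for every seminorm $h$ and every $q\ge1$ (Milman and Schechtman, 1986, Appendix III).

### 2.2. Probability multimeasures and sampling laws

A *probability multimeasure* (pmm) on $(\Omega,\mathcal A)$ is a countably additive map $\phi:\mathcal A\to\mathcal K$ with $\phi(\emptyset)=\{0\}$, $\phi(\Omega)=\mathbb B$ and $0\in\phi(I)$ for all $I$. For $p\in\mathbb S^*$, the scalarization $\phi^p=\mathrm{spt}(p,\phi(\cdot))$ is a probability measure.

Every pmm has finite total variation $|\phi|$, computed in the norm with unit ball $\mathbb B$ (La Torre and Mendivil, 2018, Proposition 2.4). If $\phi$ equals $\{0\}$ on the null sets of a probability measure $\mu$, then it has a density $f:\Omega\to\mathcal K$, so that $\phi^p(I)=\int_I\mathrm{spt}(p,f)\,d\mu$ (Hiai, 1978). We may assume that $0\in f(\omega)$ for all $\omega$.

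We call $\mu$ a *sampling law* if $f$ is bounded. For independent $\omega_1,\omega_2,\dots$ with law $\mu$ and an integrable random variable $X$, put

$$\phi_n(I)=\frac1n\sum_{i\le n}1_I(\omega_i)f(\omega_i),\qquad \mathbb E_\phi(X)=\int Xf\,d\mu,\qquad \mathbb E_{\phi_n}(X)=\frac1n\sum_{i\le n}X(\omega_i)f(\omega_i).$$

The support function of $\mathbb E_\phi(X)$ is $\int X^+d\phi^p+\int X^-d\phi^{-p}$, which does not depend on $\mu$.

La Torre and Mendivil sample from $\mu_\phi=|\phi|/|\phi|(\Omega)$. We use a different law, which for finite sums of seminorms is that of Jambulapati *et al* (2023, equation (1.6)).

**Definition 2.1** (*mean scalarization*) Let $\nu_\phi(I)=\int_{\mathbb S^*}\phi^p(I)\,d\pi(p)$.

Since $\pi$ has full support, $\nu_\phi(I)=0$ implies $\phi(I)=\{0\}$. By Fubini's theorem, after a change on a null set, the corresponding density satisfies

$$\int_{\mathbb S^*}\mathrm{spt}(p,f(\omega))\,d\pi(p)=1\quad\text{for all }\omega.\tag{2.1}$$

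Lemma 2.6 will show that $f\subseteq20d\,\mathbb B$, so $\nu_\phi$ is a sampling law.

### 2.3. A chaining inequality for convex bodies

We start with a standard volume argument; compare Jambulapati *et al* (2023, inequality (1.11)). A set is *$s$-separated* if its mutual distances exceed $s$.

**Lemma 2.2** *Let $K$ be a unit ball, $\|\cdot\|$ any seminorm and $\lambda>0$. Suppose that $A_0=\{x\in K:\|x\|\le\lambda\}$ has at least half the volume of $K$. Then:*

1. *$\mathrm{vol}(A_0+uK)\le2e^{ud}\,\mathrm{vol}(A_0)$ for $u>0$;*
2. *an $s$-separated subset of $K$ has at most $2e^{2\lambda d/s}$ points;*
3. *$\|x\|\le5\lambda d$ on $K$.*

*Proof* The first claim follows from $A_0+uK\subseteq(1+u)K$. If the $x_j$ are $s$-separated and $u=2\lambda/s$, then the sets $A_0+ux_j$ are disjoint, which gives the second. If $x\in K$ and $\|x\|>5\lambda d$, the points $-x,0,x$ would give $3\le2e^{2/5}$, which is false. □

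For the rest of this subsection $\|\cdot\|$ is an arbitrary norm with unit ball $W$, and all distances refer to it. Talagrand's functional is

$$\gamma_1(K)=\inf\sup_{x\in K}\sum_{k\ge0}2^k\,\mathrm{diam}\,\mathcal P_k(x).$$

The infimum is over increasing sequences of partitions $\mathcal P_k$ of $K$ into fewer than $2^{2^k}$ cells, and $\mathcal P_k(x)$ is the cell containing $x$. Let $e_k(T)$ be the infimum of the radii for which fewer than $2^{2^k}$ balls cover $T$.

We use the *contraction principle* of van Handel (2018, Theorem 3.1). Suppose that $\epsilon\ge0$ and functions $s_k\ge0$ satisfy $e_k(T)\le\epsilon\,\mathrm{diam}\,T+\sup_Ts_k$ for all $k\ge0$ and $T\subseteq K$. Then

$$\gamma_1(K)\le C\epsilon\,\gamma_1(K)+C\sup_{x\in K}\sum_{k\ge0}2^ks_k(x).\tag{2.2}$$

Lemma 2.2 bounds each term $2^ke_k(K)$ by $C\lambda d$. We will show that the same bound holds for $\gamma_1(K)$. This requires a measure of volume growth to which different scales contribute additively.

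Let $N(H,s)$ be the least number of translates of $sW$ that cover $H$. For $H\in\mathcal K$, a body $A$ and $t>0$, define

$$\rho(H)=\sup_{s>0}s\sqrt{\log N(H,s)},\qquad \sigma(A)=\sup_{s>0}s\sqrt{\log N(A,1+s)},$$

$$g_t(A,H)=t\log\frac{\mathrm{vol}(A+H/t)}{\mathrm{vol}(A)}.$$

These quantities are finite and nonnegative. The function $\rho$ is monotone, translation invariant and positively homogeneous. Since $N(H+H',s+s')\le N(H,s)N(H',s')$, we have

$$\rho(H+H')\le2\rho(H)+2\rho(H'),\qquad\sigma(A+H)\le2\sigma(A)+2\rho(H).\tag{2.3}$$

**Definition 2.3** (*rich set*) Write $U(x,t)=U\cap(x+tW)$. For $r\ge0$, a set $U\in\mathcal K$ is *$(r,\theta)$-rich* if

$$g_t(A,U(x,t))\ge\theta-\frac{r^2}{t}-r\sigma(A)$$

for all $x\in U$, all $t>0$ and all bodies $A$. Let $\theta(U)\ge0$ be the largest $\theta$ for which $U$ is $(\rho(U),\theta)$-rich.

Richness is preserved when $r$ increases or $\theta$ decreases. Moreover, if $U_1,\dots,U_J$ are $(r,\theta)$-rich, then so are the convex hull of their union and each of their Minkowski convex combinations. Indeed, a point of such a set $U$ is a convex combination $x=\sum u_jx_j$ with $x_j\in U_j$ and $\sum u_jU_j\subseteq U$. Then $U(x,t)\supseteq\sum u_jU_j(x_j,t)$, and the Brunn–Minkowski inequality applies.

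**Lemma 2.4** (Growth) *Let $U$ be $(r,\theta)$-rich, with $\mathrm{diam}\,U\le D$, $R=\rho(U)>0$ and $r\le R/24$. Then $\theta(U)\ge\theta+R^2/(32D)$.*

*Proof* Choose $s$ with $s\sqrt{\log N(U,s)}\ge R/2$. Necessarily $s<D$. Put $t=s/6$ and $v=R/(12t)$. A maximal $s$-separated set $x_1,\dots,x_J$ in $U$ has $\log J\ge v^2$.

Let $A_1$ be any body and put $\sigma_1=\sigma(A_1)$. If $z\in A_1+U(x_j,t)/t$, then $x_j/t\in z-A_1+W$. The latter set is covered by $N(A_1,2)\le e^{\sigma_1^2}$ balls of radius $3$, and the points $x_j/t$ are $6$-separated. Thus no point lies in more than $e^{\sigma_1^2}$ of the sets $A_1+U(x_j,t)/t$, and

$$\mathrm{vol}(A_1+U/t)\ge\max\{1,Je^{-\sigma_1^2}\}\,\min_j\mathrm{vol}(A_1+U(x_j,t)/t).$$

Using richness and $(v^2-\sigma_1^2)^+\ge v^2-v\sigma_1$, we obtain

$$g_t(A_1,U)\ge\theta+\frac{R^2/144-r^2}{t}-\Big(\frac R{12}+r\Big)\sigma_1\ge\theta+\frac{R^2}{32D}-\frac R8\sigma_1.\tag{2.4}$$

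We now check that $U$ is $(R,\theta+R^2/(32D))$-rich. Fix $x\in U$, $t'>0$ and a body $A$. If $t'<D$, the required inequality follows from $(r,\theta)$-richness, because $(R^2-r^2)/t'\ge R^2/(32D)$.

If $t'\ge D$, then $U(x,t')=U$. The function $u\mapsto\log\mathrm{vol}(A+uU)$ is concave. Comparing its slopes on $[0,1/t']$ and $[1/t',1/t'+1/t]$ gives $g_{t'}(A,U)\ge g_t(A+U/t',U)$. By (2.4) with $A_1=A+U/t'$, and by (2.3),

$$g_{t'}(A,U)\ge\theta+\frac{R^2}{32D}-\frac{R^2}{4t'}-\frac R4\sigma(A).$$

This is stronger than required. □

**Theorem 2.5** *Let $K\subset\mathbb R^d$ be a unit ball and $\|\cdot\|$ any norm. If $\|x\|\le\lambda$ on at least half the volume of $K$, then $\gamma_1(K)\le C\lambda d$.*

*Proof* By Lemma 2.2, $N(K,s)=1$ for $s\ge5\lambda d$, and $\log N(K,s)\le\log2+2\lambda d/s$ for all $s$. Hence $\rho(K)\le6\lambda d$.

The body $A=A_0/\lambda$ lies in $W$, so $\sigma(A)=0$. Lemma 2.2 also gives $g_t(A,K)\le t\log2+\lambda d$. Taking $t=6\lambda d$ in Definition 2.3 shows that $\theta(U)\le13\lambda d$ for all $U\subseteq K$.

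We next use the interpolation scheme of van Handel (2018), with sets in place of points. Fix $\epsilon\in(0,1)$ and put $a=\epsilon^2/600$. For $k\ge-1$ and $x\in K$, define

$$\ell_k(U)=\max\{2^k\mathrm{diam}\,U,\ 2^{k/2}\rho(U)\},$$

$$\Theta_k(x)=\sup\{\theta(U)-a\ell_k(U):U\in\mathcal K,\ x\in U\subseteq K\}.$$

Singletons are allowed, so $0\le\Theta_k\le13\lambda d$. For $k\ge0$, choose $U_k(x)$ attaining the supremum to within $a2^{-k}\lambda d$. Since $\ell_{k-1}\le2^{-1/2}\ell_k$,

$$\Theta_{k-1}(x)-\Theta_k(x)\ge\tfrac a4\,\ell_k(U_k(x))-a2^{-k}\lambda d.$$

Summing over $k$, we see that $s_k(x)=2^{-k}\ell_k(U_k(x))+4^{-k}\lambda d$ satisfies

$$\sum_{k\ge0}2^ks_k(x)\le C\lambda d/a.\tag{2.5}$$

Let $T\subseteq K$ be nonempty, and put $s=\sup_Ts_k$ and $\tau=\epsilon\,\mathrm{diam}\,T+72s$. We claim that $e_k(T)\le\tau$.

Otherwise $T$ contains $\tau$-separated points $x_1,\dots,x_J$ with $J=2^{2^k}$. Put $H_j=U_k(x_j)$, and number the points so that $\theta:=\theta(H_1)$ is the least of the $\theta(H_j)$. Each $H_j$ has diameter at most $s$ and satisfies $\rho(H_j)\le r:=2^{k/2}s$. In particular, each is $(r,\theta)$-rich.

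The set $V=\mathrm{conv}\bigcup_jH_j$ is therefore $(r,\theta)$-rich. Its diameter is at most $\mathrm{diam}\,T+2s\le D:=\tau/\epsilon$. Since $N(V,\tau/2)\ge J$, we also have $\rho(V)\ge R_0:=2^{k/2}\tau/3$. Put

$$u=R_0/\rho(V),\qquad U=uV+(1-u)H_1.$$

Then $x_1\in U\subseteq V$, and $U$ is $(r,\theta)$-rich with $r\le R_0/24$. As $U$ contains a translate of $uV$, (2.3) gives

$$R_0\le\rho(U)\le2R_0+2r\le2^{k/2}\tau.$$

Thus $\ell_k(U)\le2^k\tau/\epsilon$, while Lemma 2.4 gives $\theta(U)\ge\theta+\epsilon2^k\tau/288$. Consequently

$$\Theta_k(x_1)\ge\theta+\epsilon2^k\tau\Big(\frac1{288}-\frac1{600}\Big)>\theta+a2^k\tau.$$

On the other hand, the choice of $H_1$ gives $\Theta_k(x_1)\le\theta+a2^{-k}\lambda d\le\theta+a2^k\tau$. This contradiction proves the claim.

Finally, $\gamma_1(K)$ is finite because $N(K,s)$ grows polynomially in $1/s$. Apply (2.2) to the functions $72s_k$, with $\epsilon$ a small absolute constant, and use (2.5). □

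### 2.4. Statistical properties of the mean scalarization

We pass from Theorem 2.5 to random sums. The proof uses nonnegativity to share one $\ell_1$ budget among all scales, as does the positive chaining of Bao *et al* (2026). Let $\zeta_i$ be independent uniform signs.

**Lemma 2.6** *Let $h_1,\dots,h_n$ be nonnegative support functions with $\int h_i\,d\pi=1$, and let $L=\max_{\mathbb B^*}\sum_ih_i$. Then $h_i\le20d$ on $\mathbb B^*$, and*

$$\mathbb E\sup_{p\in\mathbb B^*}\Big|\sum_i\zeta_ih_i(p)\Big|\le C\sqrt{L\,d\log(2d)}.$$

*Proof* The seminorm $\bar h_i(p)=\max\{h_i(p),h_i(-p)\}$ satisfies $|h_i(p)-h_i(p')|\le\bar h_i(p-p')$ and $\mathbb E\,\bar h_i(\xi)\le2$. Markov's inequality and Lemma 2.2 with $\lambda=4$ give $\bar h_i\le20d\|\cdot\|_*$.

Put $q=\log(ed)$ and consider the norm

$$\|p\|=\|p\|_*+\Big(\frac1n\sum_i\bar h_i(p)^q\Big)^{1/q}.$$

By Borell's lemma, $\mathbb E\|\xi\|\le Cq$. Theorem 2.5 therefore provides partitions $\mathcal P_k$ of $\mathbb B^*$ whose diameters $\Delta_k(p)=\mathrm{diam}\,\mathcal P_k(p)$ satisfy

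$$\sum_k2^k\Delta_k(p)\le\Gamma:=Cd\log(2d)\quad\text{for all }p\in\mathbb B^*.$$

Choose a point in each cell, taking $0$ when $k=0$. Fix $p$, let $p_k$ be the point chosen in $\mathcal P_k(p)$, and define vectors in $\mathbb R^n$ by

$$y_i=h_i(p),\qquad y_i^k=(h_i(p_k)-8\Delta_k)^+,\qquad w^k_i=(\bar h_i(p-p_k)-8\Delta_k)^+.$$

The vector $y^k$ depends only on the cell, and $y^0=0$. Writing $\wedge$ for the coordinatewise minimum, we have

$$|y_i-y_i^k|\le(y_i\wedge16\Delta_k)+w_i^k.$$

Since $\|p-p_k\|\le\Delta_k$, at most $n8^{-q}\le n/d^2$ coordinates of $w^k$ are nonzero. Each is at most $20d\|p-p_k\|_*\le20d(2\wedge\Delta_k)$. Hence

$$|y-y^k|_2\le16\,|y\wedge\Delta_k|_2+20\sqrt n\,(2\wedge\Delta_k).\tag{2.6}$$

We claim that every nonnegative $z\in\mathbb R^n$ satisfies

$$\sum_k2^{k/2}|z\wedge\Delta_k|_2\le C\sqrt{\Gamma|z|_1}.\tag{2.7}$$

For each $j\in\mathbb Z$ such that some $\Delta_k$ lies in $(2^{j-1},2^j]$, let $k_j$ be the largest such $k$. The left side of (2.7) is at most

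$$4\sum_j2^{k_j/2}|z\wedge2^j|_2\le4\Big(\sum_j2^{k_j+j}\Big)^{1/2}\Big(\sum_i\sum_j2^{-j}(z_i\wedge2^j)^2\Big)^{1/2}\le4\sqrt{2\Gamma}\sqrt{4|z|_1}.$$

This proves (2.7).

Apply it to $z=y$ and to $z=(2,\dots,2)$. We have $|y|_1\le L$, and integration against $\pi$ shows that $n\le L$. Thus (2.6) gives $\sum_k2^{k/2}|y-y^k|_2\le C\sqrt{\Gamma L}$.

Since $y^0=0$ and $y^k$ takes at most $2^{2^k}$ values, the generic chaining bound for subgaussian processes (Talagrand, 2014, Section 2.2) gives

$$\mathbb E\sup_p\Big|\sum_i\zeta_iy_i\Big|\le C\sup_p\sum_k2^{k/2}|y-y^k|_2\le C\sqrt{\Gamma L}.\qquad\square$$

**Theorem 2.7** (Glivenko–Cantelli inequality) *Let $\phi$ be any pmm in $\mathbb R^d$, let $X$ be a real random variable, and let $\epsilon,\beta\in(0,1)$. Draw $n\ge C\epsilon^{-2}d\log(2d/\beta)$ independent points from $\nu_\phi$. With probability at least $1-\beta$,*

$$Z:=\sup_{z\in\mathbb R}d_H\big(\phi_n(X\le z),\phi(X\le z)\big)\le\epsilon.$$

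*On this event $(1-\epsilon)\mathbb B\subseteq\phi_n(\Omega)\subseteq(1+\epsilon)\mathbb B$. If $|X|\le1$, then also $d_H(\mathbb E_{\phi_n}(X),\mathbb E_\phi(X))\le3\epsilon$.*

*Proof* By (2.1), Lemma 2.6 applies to $h_i=\mathrm{spt}(\cdot,f(\omega_i))$. Letting $z\to\infty$ gives $d_H(\phi_n(\Omega),\mathbb B)\le Z$. This yields the inclusions, and also $L\le n(1+Z)$.

By symmetrization,

$$\mathbb EZ\le\frac2n\,\mathbb E\sup_{z,p}\Big|\sum_i\zeta_ih_i(p)1_{\{X(\omega_i)\le z\}}\Big|.$$

Condition on the sample and order it by the values of $X$. The sums above are then partial sums of independent symmetric vectors in $C(\mathbb S^*)$. By Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3), the expectation of their largest norm is at most twice the expected norm of the full sum. Lemma 2.6 and Jensen's inequality now give

$$\mathbb EZ\le C\sqrt{(1+\mathbb EZ)\,d\log(2d)/n}.$$

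Since $Z$ is bounded and $n\ge d\log(2d)$, it follows that $\mathbb EZ\le C\sqrt{d\log(2d)/n}$.

The functions $\mathrm{spt}(p,f)1_{\{X\le z\}}$ take values in $[0,20d]$ and have mean at most $1$, so their variances are at most $20d$. By continuity in $p$ and right continuity in $z$, countably many of them determine $Z$. Talagrand's concentration inequality (Bousquet, 2002) gives, with probability at least $1-\beta$,

$$Z\le C\Big(\mathbb EZ+\sqrt{d\log(1/\beta)/n}+d\log(1/\beta)/n\Big).$$

This is at most $\epsilon$ for the stated $n$.

For $|X|\le1$ we have

$$\mathrm{spt}(p,\mathbb E_\phi(X))=\int_0^1\big[\phi^p(\Omega)-\phi^p(X\le z)+\phi^{-p}(X\le-z)\big]\,dz,$$

and the same identity holds for $\phi_n$. This proves the last assertion. □

For finite $\Omega$ and symmetric values, the theorem says that $O(\epsilon^{-2}d\log(2d))$ independent draws approximate any sum of seminorms on $\mathbb R^d$, after its kernel is factored out. This removes the additional logarithms from the bound of Jambulapati *et al* (2023).

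## 3. The deterministic equivalent problem

Let $E_j=\mathbb E_\phi(\alpha_j)$ and $E_j^n=\mathbb E_{\phi_n}(\alpha_j)$. For $p\in\mathbb S^*$, put $\mathbf c(p)=(\mathrm{spt}(p,E_j))_{j\le m}$, so that $\mathrm{spt}(p,F(x))=\mathbf c(p)\cdot x$ on $P$. For $\delta\in(0,1]$, define

$$Q=\mathrm{conv}\,\mathbf c(\mathbb S^*),\qquad\bar{\mathbf c}=\int\mathbf c\,d\pi,\qquad Q_\delta=(1-\delta)Q+\delta\bar{\mathbf c}.$$

The sets $Q_\delta$ increase as $\delta$ decreases, and their union contains the relative interior $\mathrm{ri}\,Q$. Shrinking $Q$ in this way is dual to the cone dilation of Henig (1982).

The *gap* of a nonempty face $\Phi$ of $P$, possibly $P$ itself, is

$$G_\delta(\Phi)=\min_{q\in Q_\delta}\ \max_{x\in\Phi,\ y\in P}q\cdot(y-x)\ge0.$$

Let $G^n_\delta$ be the same quantity computed from the $E_j^n$.

**Definition 3.1** The *regularized sample solution set* with tolerance $\tau\ge0$ is

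$$S^n(\delta,\tau)=\bigcup\{\Phi:G_\delta^n(\Phi)\le\tau\}.$$

For $\eta>0$, we say that (DLP) has *margin* $(\delta,\eta)$ if $G_\delta(\Phi)=0$ for all faces contained in $S$, and $G_\delta(\Phi)\ge\eta$ for all other faces.

Every problem has a margin, even when there are ties. The proof uses scalarization by a point of $\mathrm{ri}\,Q$, as in Isermann (1974) and Iancu and Trichakis (2014).

**Proposition 3.2** *The set $S$ is a union of faces of $P$. There is $\eta_0>0$ such that $G_\delta(\Phi)\ge\eta_0\delta$ for all $\delta\in(0,1]$ and all faces $\Phi\not\subseteq S$. For all sufficiently small $\delta$, (DLP) has margin $(\delta,\eta_0\delta)$.*

*Proof* Suppose that $x\in\Phi$ and $F(x)\subsetneq F(y)$. The continuous function $\mathbf c(p)\cdot(y-x)$ is nonnegative and not identically zero. Hence $G_\delta(\Phi)\ge\delta\,\bar{\mathbf c}\cdot(y-x)>0$. There are finitely many faces, so this gives $\eta_0$.

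Now let $x\in S$. We claim that the normal cone $\mathcal N$ of $P$ at $x$ meets $\mathrm{ri}\,Q$. Otherwise, since $\mathcal N$ is polyhedral, some hyperplane separates $\mathcal N$ from $Q$ and does not contain $Q$ (Rockafellar, 1970, Theorem 20.2). As $\mathcal N$ is a cone, we obtain $v$ with $q\cdot v\le0$ on $\mathcal N$, $q\cdot v\ge0$ on $Q$, and $q\cdot v>0$ somewhere on $Q$. The first inequality makes $v$ a feasible direction at $x$. The other two give $F(x)\subsetneq F(x+tv)$ for small $t>0$, a contradiction.

A vector $q\in\mathcal N\cap\mathrm{ri}\,Q$ is maximized over $P$ at $x$, and hence on the whole smallest face $\Phi$ containing $x$. Thus $G_\delta(\Phi)=0$ for small $\delta$, and the first paragraph shows that $\Phi\subseteq S$. Every face contained in $S$ arises in this way from a point of its relative interior. Finiteness of the set of faces completes the proof. □

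We can now state our main result.

**Theorem 3.3** (Exact recovery) *Let $\phi$ be any pmm in $\mathbb R^d$.*

**(a)** *Suppose that $|\alpha_j|\le1$ for all $j$, and let $\eta,\beta\in(0,1)$. Draw*

$$n\ge C\,\frac{d\log(2dm/\beta)}{\eta^2}$$

*independent points from $\nu_\phi$. With probability at least $1-\beta$, both of the following hold:*

- *$S^n(\delta,\eta/2)=S$ for every $\delta$ such that (DLP) has margin $(\delta,\eta)$;*
- *whatever the margin, no solution $x$ of ($n$-DLP) admits $y\in P$ with $F(x)+\eta\mathbb B\subseteq F(y)$.*

**(b)** *Let $\mu$ be any sampling law, such as $\mu_\phi$ or $\nu_\phi$. Suppose that $\int|\alpha_j|^rd\mu<\infty$ for all $j$ and some $r>1$. Then almost surely*

$$S^n\big((\log n)^{-1},(\log n)^{-2}\big)=S\quad\text{for all large }n.$$

**(c)** *If the $\alpha_j$ are only $\mu$-integrable and $\delta\in(0,1]$ is fixed, then almost surely $\emptyset\ne S^n(\delta,0)\subseteq S$ for all large $n$.*

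*Proof* Let $\epsilon_n=\max_jd_H(E^n_j,E_j)$. The set $Q_\delta$ and its sample version are within Hausdorff distance $\epsilon_n$ for the maximum norm. Since $|y-x|_1\le2$ on $P$,

$$|G^n_\delta(\Phi)-G_\delta(\Phi)|\le2\epsilon_n\quad\text{for all }\delta\text{ and }\Phi.\tag{3.1}$$

Because $S$ is a union of faces, a problem with margin $(\delta,\eta)$ therefore satisfies

$$S^n(\delta,\tau)=S\quad\text{whenever}\quad2\epsilon_n\le\tau<\eta-2\epsilon_n.\tag{3.2}$$

(a) Apply Theorem 2.7 to each $\alpha_j$, with accuracy $\eta/15$ and failure probability $\beta/m$. With probability at least $1-\beta$ we have $\epsilon_n\le\eta/5$, and (3.2) gives the first assertion. If $F(x)+\eta\mathbb B\subseteq F(y)$, then the sample objective $F^n$ satisfies $F^n(x)+(\eta-2\epsilon_n)\mathbb B\subseteq F^n(y)$. Hence $x$ does not solve ($n$-DLP).

(b) Let $f\subseteq M\mathbb B$ and fix $X=\alpha_j$. Replacing $X$ by $X_n=X1_{\{|X|\le n^{1/4}\}}$ changes the true and sample means by a total of at most

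$$Mn^{-(r-1)/4}\Big(\int|X|^rd\mu+\frac1n\sum_{i\le n}|X(\omega_i)|^r\Big).$$

Almost surely this is $O(n^{-(r-1)/4})$.

On $\mathbb S^*$, the function $p\mapsto\mathrm{spt}(p,X_nf)$ takes values in $[0,Mn^{1/4}]$ and is $Mn^{1/4}$-Lipschitz. Take a $1/n$-net of $\mathbb S^*$ with at most $(3n)^d$ points. By Hoeffding's inequality, the probability that the sample mean deviates by more than $n^{-1/5}$ at some point of the net is at most $2(3n)^d\exp(-2n^{1/10}/M^2)$. This is summable.

Hence, almost surely, $\epsilon_n$ decays at least as fast as a negative power of $n$. Proposition 3.2 and (3.2) give the result.

(c) The strong law of Artstein and Vitale (1975) gives $\epsilon_n\to0$ almost surely. Once $2\epsilon_n<\eta_0\delta$, (3.1) excludes every face not contained in $S$. A vertex maximizing any vector in the sample version of $Q_\delta$ belongs to $S^n(\delta,0)$. □

We next show that the sample size in (a) cannot be improved, and that the change of sampling law is needed. A *nonadaptive procedure* knows $\phi$ and $P$. It chooses $n$ points of $\Omega$ with any joint law that does not depend on $\alpha$, observes $\alpha$ at these points, and outputs a set. Call it *reliable* if it outputs $S$ with probability at least $1-\beta$ whenever $0\le\alpha_j\le1$ for all $j$ and (DLP) has margin $(\delta,\eta)$.

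**Theorem 3.4** (Lower bounds) *Let $P$ be the standard simplex, and let $0<\delta\le1/4$, $0<\eta\le1/40$ and $0<\beta\le1/12$.*

**(a)** *For $d,m\ge2$, there is a pmm in $\mathbb R^d$ for which every reliable nonadaptive procedure has $n\ge c\,\eta^{-2}d\log(dm/\beta)$.*

**(b)** *For $d\ge4$ and $m=2$, there is a pmm in $\mathbb R^d$ for which every reliable procedure using independent draws from $\mu_\phi$ has $n\ge c\,\eta^{-2}d^2$.*

*Proof* We first reduce both parts to hypothesis testing. Put $a=2\eta$ and $\alpha_1=1/2$, and let $v_1,\dots,v_m$ be the vertices of $P$. We take $\Omega=\Omega_0\times[0,1]$ with $\Omega_0$ finite, and $\phi(\{w\}\times I)=\mathrm{Leb}(I)\,\phi_0(w)$.

A hypothesis is a table of numbers $\vartheta(w,j)\in[0,1]$, for $w\in\Omega_0$ and $j\ge2$. Divide $[0,1]$ into $L$ equal intervals. On each resulting cell of $\Omega$, let $\alpha_j$ be constant, with an independent Bernoulli value of mean $\vartheta(w,j)$. As $L\to\infty$, $E_j$ tends in probability to $\sum_w\vartheta(w,j)\phi_0(w)$.

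Under the null hypothesis, $\vartheta\equiv1/2-a$. Each alternative will change a single column $j$, so that the limit of $\mathbf c_j(p)-1/2$ has minimum $-a$ and maximum $2a$ on $\mathbb S^*$.

Suppose that all $E_j$ are within $a/8$ of their limits. For an unchanged column $i\ge2$, we have $q_1-q_i\ge7a/8$ on $Q$. Points with $x_i>0$ are then not solutions, and faces containing $v_i$ have gap at least $\eta$. So under the null hypothesis $S=\{v_1\}$, with margin $(\delta,\eta)$.

Under an alternative, $q_j-q_1$ takes both signs on $Q_\delta$, because

$$2a(1-\delta)-a\delta>a/8\qquad\text{and}\qquad-a(1-\delta)+2a\delta<-a/8.$$

It therefore vanishes somewhere on $Q_\delta$. Thus $S=[v_1,v_j]$, again with margin $(\delta,\eta)$.

Consider the experiment in which each query at $w$ returns fresh independent Bernoulli variables with means $\vartheta(w,j)$. It simulates the observations above if we reuse the first answer whenever a cell is queried again. A reliable procedure thus gives a test in this experiment, which rejects when the output differs from $\{v_1\}$. Its error is at most $\beta+o(1)$ under each hypothesis. The bounds below do not depend on $L$, so we may drop the $o(1)$.

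We use the following standard bound. Suppose that $J$ alternatives have likelihood ratios with $\mathbb E_0\Lambda_i\Lambda_{i'}=1$ for $i\ne i'$ and $\mathbb E_0\Lambda_i^2\le e^\kappa$. Applying Lemmas 2.6 and 2.7 of Tsybakov (2009) to their mixture gives

$$\mathbb P_0(\text{reject})+\frac1J\sum_i\mathbb P_i(\text{accept})\ge\frac12\Big(1+\frac{e^\kappa-1}J\Big)^{-1}.\tag{3.3}$$

(a) Let $\Omega_0=\{1,\dots,d\}$ and $\phi_0(l)=[-\mathbf e_l,\mathbf e_l]$, where the $\mathbf e_l$ are the coordinate vectors. Then $\mathbb B$ is the cube. The alternative $(l,j)$ raises $\vartheta(l,j)$ to $1/2+2a$. The limit of $\mathbf c_j(p)-1/2$ is $-a+3a|p_l|$, as required.

Condition on the query points. At least $d/2$ values of $l$ are queried at most $2n/d$ times. They account for at least half of all alternatives, and so for $J\ge dm/4$ of them. The corresponding likelihood ratios are independent under $\mathbb P_0$. One observation has $\chi^2$ divergence $9a^2/(1/4-a^2)\le40a^2$, so we may take $\kappa=80a^2n/d$.

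The average error over these alternatives is at most twice the average over all alternatives. Integrating (3.3) over the query points gives

$$3\beta\ge\frac12\Big(1+\frac{4(e^\kappa-1)}{dm}\Big)^{-1}.$$

Hence $e^\kappa\ge1+dm/(48\beta)$. Since $dm/\beta\ge48$, this proves (a).

(b) Write $\mathbb R^d=\mathbb R^{d-k}\times\mathbb R^k$ with $k=\lfloor d/2\rfloor$, and let $B_2$ be the Euclidean unit ball of the second factor. By the usual packing bound, this factor contains unit vectors $u_1,\dots,u_J$ with $|u_i\cdot u_{i'}|\le1/2$ for $i\ne i'$ and $\log J\ge cd$. Let $\Omega_0$ be the disjoint union of $\{1,\dots,d-k\}$ and $\{0,1\}^J$, and put

$$\phi_0(l)=[-\mathbf e_l,\mathbf e_l],\qquad\phi_0(s)=2^{-J}\mathrm{conv}\big(B_2\cup\{\pm2u_i:s_i=1\}\big).$$

Then $\mathrm{spt}(u_i,\phi_0(s))=2^{-J}(1+s_i)$.

Alternative $i$ sets $\vartheta(s,2)=1/2-a+9a(2s_i-1)$ on $\{0,1\}^J$. For $p\in\mathbb S^*$, let $t_0$ and $t_1$ be the $\phi^p$-masses of $\{s_i=0\}$ and $\{s_i=1\}$. We have $t_0\le t_1\le2t_0$ and $t_0+t_1\le1$, so $0\le t_1-t_0\le1/3$. The endpoints are attained at $p=\mathbf e_1$ and $p=2u_i/3$. The limit of $\mathbf c_2(p)-1/2$ is $-a+9a(t_1-t_0)$, as required.

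Each $\phi_0(l)$ has norm $1$, and each $\phi_0(s)$ has norm at most $2^{1-J}$. So $\mu_\phi$ gives each $s$ mass at most $(4/d)2^{-J}$. Consider a draw which returns a uniform $s$ and its Bernoulli value with probability $4/d$, and returns nothing otherwise. It simulates a draw from $\mu_\phi$ by rejection, since the observations at the states $l$ have the same law under all hypotheses.

For $n$ such draws, independence of the coordinates of $s$ gives $\mathbb E_0\Lambda_i\Lambda_{i'}=1$ for $i\ne i'$, and

$$\mathbb E_0\Lambda_i^2=\Big(1+\frac4d\cdot\frac{81a^2}{1/4-a^2}\Big)^n\le e^{1320a^2n/d}.$$

The left side of (3.3) is at most $1/6$. This forces $1320a^2n/d\ge\log J\ge cd$. □

## 4. Numerical examples

We take $d=1$, $\mathbb B=[-1,1]$ and three states $w_1,w_2,w_3$, with

$$\phi(w_1)=[-1,0],\qquad\phi(w_2)=\phi(w_3)=[0,1/2].$$

Here $\mu_\phi=\nu_\phi=(1/2,1/4,1/4)$. Two investments have returns $\alpha_1=(1,1,0)$ and $\alpha_2=(0,0,1)$, and the constraint is $x_1+x_2=1$. Then $F(x)=[-x_1,1/2]$, so $S=\{(1,0)\}$.

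**Example 4.1** Let $n_1,n_2,n_3$ count the three states in the sample. The sample objective is

$$F^n(x)=\frac2n\,[-n_1x_1,\ n_2x_1+n_3x_2].$$

If $n_1>0$ and $n_3>n_2$, no two distinct portfolios are comparable, so every feasible point solves ($n$-DLP). The difference $n_3-n_2$ is a nondegenerate symmetric random walk, so almost surely this happens infinitely often. Every feasible point is therefore a cluster point of sampled solutions.

Thus Theorem 3.6 of La Torre and Mendivil (2018) does not hold as stated. Its proof infers an inclusion between sample objectives from an inequality in one direction $p$.

**Example 4.2** For the same data, $q_1-q_2$ ranges over $[\delta/2,1-\delta/2]$ on $Q_\delta$. The problem therefore has margin $(1/4,1/8)$.

Suppose that $n=1000$ and the counts are $(500,240,260)$. Then ($n$-DLP) returns the whole feasible segment. On the sample version of $Q_{1/4}$, however, $q_1-q_2$ ranges over $[0.09,0.87]$. The vertex $(1,0)$ has sample gap $0$, and the other two faces have sample gap $0.09>1/16$. Hence $S^n(1/4,1/16)=S$.

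## 5. Conclusions

Sampling can keep dominated decisions optimal infinitely often. Shrinking the set of scalarizations and allowing a small tolerance removes this effect. Under a moment condition of any order above one, it almost surely recovers the whole solution set after finitely many observations.

For bounded returns and a known margin, the worst-case nonadaptive sample size has order $\eta^{-2}d\log(dm/\beta)$ in the parameter range of Theorem 3.4. The mean scalarization attains this order, and the normalized total variation does not. We make no claim about adaptive choices of scenarios or about the cost of enumerating the faces of $P$.
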